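# The Cost of Memory in Verifiable Oracle-Aided Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser and Kalai constructed succinct non-interactive arguments (SNARGs) and incrementally verifiable computation (IVC) for computations that consult an oracle, provided that the computation is robust or that the oracle signs its answers. Their schemes are sound relative to every oracle under which LWE remains sub-exponentially hard. Except for deterministic computations with a signed oracle, their proofs grow with the space of the computation.

We show that this growth cannot be eliminated under falsifiable assumptions, and we determine what can be achieved instead. All our results concern polynomial-time computations, adaptive soundness, and a setup that does not query the oracle. Below, $\lambda$ is the security parameter, $T$ is the running time, and $Q$ is the number of oracle calls.

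- **A barrier that survives complexity leveraging.** Assume sub-exponentially secure one-way functions. Consider any SNARG for robust deterministic computations whose proof length and verifier query complexity are a fixed polynomial in $\lambda$ and $\log T$. We construct an oracle relative to which this SNARG is unsound, although *every true falsifiable assumption remains true at the same security level*. Verification may be private, and the reference string may have any polynomial length. The barrier thus withstands sub-exponential obfuscation, which overcomes the Gentry–Wichs barrier for NP. It extends to non-deterministic computations with a signed oracle, if signing is deterministic with short keys, the prover makes only the calls of the computation, and the verifier makes none.

- **IVC for any amount of space.** Under sub-exponential LWE, we construct privately verifiable IVC for robust deterministic computations with short, adaptively chosen queries and short answers. For constant robustness, proof length and query complexity are $Q^{1-\Omega(1)}\mathrm{poly}(\lambda)$, whatever the space. If LWE and pseudorandom generators are nearly exponentially secure, our two bounds meet: the optimal cost is $Q^{1/2\pm o(1)}$, up to factors $\mathrm{poly}(\lambda)$.

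## 1 Introduction

An AI system that consults people or databases performs an oracle-aided computation. In general, such a computation cannot be verified with few oracle queries, since its outcome may hinge on one answer [BCG24]. Chen, Kalai and Xi [CKX26] gave interactive protocols for *robust* computations, in which a false conclusion needs many wrong answers. Goldwasser and Kalai [GK26] made verification non-interactive and incremental, both for robust computations and for oracles that sign their answers.

In the robust setting, the proofs of [GK26] have length polynomial in the space bound $S$, even for deterministic machines. This matters for the intended application, where the space holds a long context or the weights of a model being trained. For ordinary deterministic computations, and for deterministic computations with a signed oracle, hashing the memory removes the dependence on $S$. This suggests the following question.

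> *How short can the proof of an oracle-aided computation be when the computation uses a large memory?*

One might expect the question to reduce to the existence of SNARGs for NP. Chen, Jin and Wichs [CJW25] study the related task of proving that a given string is close to a language. They show that fully succinct non-adaptive arguments for this task imply non-adaptive SNARGs for NP, and they build such arguments from indistinguishability obfuscation (iO) and LWE. The Gentry–Wichs barrier for NP [GW11] can itself be overcome. Waters and Wu [WW24] obtain adaptively sound SNARGs from sub-exponential iO and standard assumptions, using a long reference string and complexity leveraging.

We show that oracle-aided computation is harder than NP in this respect. Long reference strings and leveraging do not give short proofs, under any collection of falsifiable assumptions. We then give an IVC scheme that meets our lower bound under nearly exponential hardness.

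### 1.1 Our Results in More Detail

We write $p$ for the proof length and $\ell$ for the number of oracle queries made by the verifier. As in [GK26], the oracle is fixed before setup, setup does not query it, and a cheating prover may choose its claim after seeing the reference string. All machines and honest algorithms run in time polynomial in $\lambda$.

**Harmless oracles.** The theorems of [GK26] say that if an assumption holds against adversaries with access to $\mathcal O$, then the scheme is sound against such adversaries. We call $\mathcal O$ *harmless* if it helps in no security game: whatever a circuit of size $s$ achieves with $\mathcal O$, a circuit of size $\mathrm{poly}(s)$ achieves without it, up to error $1/s$. This is required for every $s$. A harmless oracle therefore preserves polynomial, sub-exponential and exponential hardness at once, including the security of iO. Any scheme proved sound from true falsifiable assumptions in the manner of [GK26] is sound relative to all harmless oracles.

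**Robust computations.** Our main result is the following.

**Theorem 1** (Robust computations, informal). *Assume sub-exponentially secure one-way functions. There is a constant $\gamma>0$ with the following property. For any fixed powers $m,b$ of $\lambda$, there is a deterministic machine with space $O(m)$ and $Q=2mb$ oracle calls, such that every SNARG for its $\frac14$-robust computations that has $\ell\le b/10$ and is adaptively sound relative to all harmless oracles satisfies*
$$p+\lambda=\Omega(m^\gamma).$$
*Verification may be private, and the reference string may have any polynomial length.*

The bound has the form $\min\{S,Q/\ell\}^\gamma$, where $\gamma$ is the security exponent of a pseudorandom generator. For a non-deterministic machine we get $S^\gamma$ for every polynomial $\ell$. See Theorem 11.

**Signed oracles.** The other space-dependent result of [GK26] meets the same barrier.

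**Theorem 2** (Signed oracles, informal). *Under the same assumption, for every fixed power $m$ of $\lambda$ there is a non-deterministic machine with space $O(m)$ for which the following holds. Let the oracle sign deterministically with a key $\mathsf{sk}$. Consider a SNARG whose prover makes only the calls of the computation and whose verifier makes none. If it is adaptively sound relative to all harmless oracles, then $p+|\mathsf{sk}|+\lambda=\Omega(m^\gamma)$.*

The results of [GK26] hold for every secure signature scheme with short keys, and such a scheme can be made deterministic with a pseudorandom function. So no fully succinct theorem of that generality exists. See Theorem 14.

**A construction for any space.** Theorem 1 leaves room for proofs of length about $Q/\ell$.

**Theorem 3** (IVC, informal). *Assume that LWE is polynomially hard, and that with polynomial modulus it is $2^{\kappa^\gamma}$-hard in dimension $\kappa$, both given the oracle. For every $B\le Q$, every deterministic machine with short queries and answers has an adaptively sound, privately verifiable IVC scheme for $\varepsilon$-robust claims, with*
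$$p=(B^{1/\gamma}+Q/B+1/\varepsilon)\cdot\mathrm{poly}(\lambda),\qquad \ell=O\big(\lambda(Q/B+1/\varepsilon)\big).$$

For constant $\varepsilon$, balancing gives $p+\ell=Q^{1/(1+\gamma)}\mathrm{poly}(\lambda)$. If $\gamma$ can be taken arbitrarily close to $1$ in Theorems 1 and 3, the optimal exponent of $Q$ in $p+\ell$ is $1/2$. See Theorem 15 and Corollary 16.

Our attacks use an inefficient oracle and choose the claim adaptively. They do not address non-adaptive soundness, and they do not rule out schemes based on knowledge assumptions or idealized hash functions.

### 1.2 Related Work

**Barriers for succinct arguments.** Gentry and Wichs [GW11] separate adaptively sound SNARGs for NP from falsifiable assumptions. Extensions treat preprocessing [CGKS23], and non-adaptive soundness with a short reference string [CJ26]. By [WW24], no barrier for NP can cover long reference strings together with arbitrary leveraging, unless the assumptions of that work fail. We use the leakage lemma of [GW11] and the general method of simulatable attacks [GW11, Wic13]. The new point is an attack whose running time is polynomial in the inverse of its simulation error, for a reference string of any polynomial length. We obtain it by adapting pseudo-calibration, a tool from sum-of-squares lower bounds [BHK+16].

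Fiore and Nitulescu [FN16] show that knowledge extraction can fail in the presence of a signing oracle. Theorem 2 concerns soundness itself.

**Arguments of proximity.** In these arguments [KR15, CJW25], the verifier has query access to a string of length $n$. For deterministic computations, [CJW25] achieve cost $n^{1/2+o(1)}$ under standard assumptions. They prove that $p\ell=\Omega(n)$ when the *string* is chosen after setup. When it is fixed beforehand, as our oracle is, they obtain full succinctness from iO and LWE. There the string length is known at setup, whereas our oracle is larger than the reference string. Our use of a few wrong answers to imitate non-determinism follows the idea behind their implication to SNARGs for NP.

Compared with their square-root scheme, Theorem 3 needs a stronger assumption and a private verifier. In exchange it is incremental, and its cost depends on the number of calls made to a possibly exponential oracle. The interactive *proofs* of [CKX26] have a similar trade-off, multiplied by the number of rounds of adaptivity.

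**IVC.** We use the updatable batch arguments of Aldema Tshuva and Oshman [AO26] and the two-component hybrid argument of [GK26]. Certifying an invariant that is decidable with a trapdoor is akin to the trapdoor IVC of [DJJ+25]. Computing an encrypted summary of a witness underneath a batch argument follows [BBK+23].

### 1.3 Paper Organization

Section 2 explains the ideas. Sections 3 and 4 contain tools and definitions. Sections 5 and 6 prove the lower bounds, and Section 7 gives the IVC scheme.

## 2 Technical Overview

### 2.1 The Lower Bound

**A hard computation.** The oracle marks a sparse random set of points. The machine obtains a seed $w$, computes a tuple of points $u=x\oplus G(w)$ using a pseudorandom generator $G$, and accepts if all of them are marked. A random $x$ is robustly false. On the other hand, it is easy to produce a true statement that looks random: choose $u$ from the distribution $\mu$ on marked tuples, choose $w$, and set $x=u\oplus G(w)$. Our simulator does this and proves the statement honestly.

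**The attack.** Every pair $(x,w)$ is accepting relative to *some* oracle. The attacker can therefore run the honest prover on a random $x$ with many seeds, and its only task is to choose among the resulting proofs. To imitate the simulator, it would like to weight each seed by the density of $\mu$ at $x\oplus G(w)$. But this density is zero for every seed.

We expand the density as a polynomial in the coordinates and keep only the terms of low degree. The resulting weights may be negative. We prove two facts about them.

1. To small circuits, the weighted pairs $(x,\pi)$ look like the simulator's output.
2. The *total* weight of each proof $\pi$ is non-negative up to a tiny error, so the attacker can sample from these totals.

Both facts have the same source. The leakage lemma replaces the seed by true randomness, which turns the event "the proof is $\pi$" into a bounded function of $u$. This function does not depend on which points are marked. The marked set is larger than the reference string, so a union bound shows that none of these functions notices the terms of high degree.

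**Why leveraging does not help.** The attack takes time $2^{O(k)}$, where $k=p+\lambda$, and it is indistinguishable from the simulator for circuits of size $2^k$. It never searches for a trapdoor of the reference string. An adversary of any size is thus either too small to tell the attack from the simulator, or large enough to run the attack itself with polynomial overhead. We can therefore place the attack inside the oracle.

### 2.2 The Construction

The analysis of [GK26] searches all $2^{O(S)}$ configurations. We search only the executions with at most $B$ wrong answers. A deterministic machine has $2^{O(\lambda B)}$ of these, whatever its space.

The prover maintains a hashed configuration and an encrypted sample of about $Q/B$ calls. A false claim must at some step leave the set of states reachable with fewer than $B$ errors. At that step the state belongs to a specific execution with exactly $B$ errors, which the reduction finds by search. The hidden sample then contains one of these errors.

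Only the hash function and the encryption must resist this search, and both have nearly linear output length. The batch argument maintains efficiently testable invariants, so it can run at security parameter $\lambda$.

## 3 Preliminaries

**Notation.** Logarithms are base two, and $U$ is the uniform distribution on the relevant set. Circuit size counts wires, including those of oracle gates, and negations are free. Two distributions are *$k$-close* if no circuit of size $2^k$ distinguishes them with advantage above $2^{-k}$. A primitive is *$T^*$-secure* if adversaries of size $\mathrm{poly}(T^*)$ have advantage $\mathrm{negl}(T^*)$. For a random variable $Y$, put $\|Y\|_h=(\mathbb E|Y|^h)^{1/h}$.

### 3.1 Pseudorandom Generators and Leakage

**Definition 4.** Let $\gamma\in(0,1)$. A *$\gamma$-strong generator* $G$ maps a seed $w\in\{0,1\}^m$ to a stream whose first $n$ bits are produced in time $\mathrm{poly}(m,n)$ and space $O(m+\log n)$. For every polynomial $n(m)$ and all large $m$, these bits are $m^\gamma$-close to uniform.

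Sub-exponentially secure one-way functions give such a generator for some $\gamma>0$: iterate the generator of [HILL99] on a prefix of the seed of length $m^{\Omega(1)}$.

**Lemma 5** ([GW11]). *There is an absolute constant $C_0$ such that the following holds for all $k\ge1$. Let $Y$ be a random string of length at most $2^k$ that is $C_0k$-close to uniform. Let $\pi\in\{0,1\}^p$, with $p\le k$, be jointly distributed with $Y$. Then there is a randomized map $a$ such that $(Y,\pi)$ and $(U,a(U))$ are $50k$-close.*

*Proof.* Suppose not, and put $\eta=2^{-50k}$. By the minimax theorem, some convex combination $D$ of circuits of size $2^{50k}$ satisfies $\mathbb ED(Y,\pi)-\mathbb ED(U,a(U))>\eta$ for every $a$. Let $a(y)$ maximize $D(y,\cdot)$. Then the mean of $\max_{\pi'}D(y,\pi')$ under $Y$ exceeds its mean under $U$ by more than $\eta$. By Hoeffding's inequality and a union bound, an average of $2^{O(k)}$ circuits approximates $D$ everywhere within $\eta/4$. Taking the maximum over $\pi'$ and a suitable threshold gives a distinguisher of size $2^{O(k)}$ with advantage $\eta/2$, a contradiction. ∎

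### 3.2 Hashing and Hidden Selection from LWE

We say that LWE is *$\gamma$-hard* if decisional LWE in dimension $\kappa$ is $2^{\kappa^\gamma}$-secure, for polynomially many samples and every sufficiently large polynomial modulus $2^e$. Errors are Gaussian of width $2\sqrt\kappa$, truncated at magnitude $\kappa$.

Under this assumption, Ajtai's function $v\mapsto\mathbf Av \bmod 2^e$, from $2\kappa e$ bits to $\kappa e$ bits, is $2^{\kappa^\gamma}$-secure against collisions [Ajt96]. Indeed, a collision gives a short kernel vector, which distinguishes LWE samples from random.

We also use a packed form [PVW08] of the encryption scheme of [GSW13].

**Lemma 6** (Hidden selection). *Assume that LWE is $\gamma$-hard, and let $\iota,a\le\mathrm{poly}(\kappa)$. For an index $\sigma^*\in\{0,1\}^\iota$, one can efficiently generate a public key and a secret matrix $\bar{\mathbf S}$. The key is $2^{\kappa^\gamma}$-securely pseudorandom, even given $\sigma^*$. An efficient deterministic algorithm $\mathsf{Sel}$ uses the key to map $\sigma\in\{0,1\}^\iota$ and $v\in\{0,1\}^a$ to a vector in $\mathbb Z_{2^e}^{\kappa+a}$ satisfying*
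$$\bar{\mathbf S}\cdot\mathsf{Sel}(\sigma,v)=\mathbf 1[\sigma=\sigma^*]\,2^{e-1}v+\mathsf{err},\qquad \|\mathsf{err}\|_\infty\le\iota\kappa(\kappa+a)e.$$

*Proof.* Choose $\mathbf S\in\mathbb Z_{2^e}^{a\times\kappa}$ uniformly and put $\bar{\mathbf S}=[-\mathbf S\mid\mathbf I]$. Let $\mathbf D$ be the matrix with $\mathbf D\cdot\mathrm{bits}(c)=c$ for all $c\in\mathbb Z_{2^e}^{\kappa+a}$. For $i\in[\iota]$ and $\beta\in\{0,1\}$, the key contains
$$\mathbf K_{i,\beta}=\begin{pmatrix}\mathbf A_{i,\beta}\\ \mathbf S\mathbf A_{i,\beta}+\mathbf E_{i,\beta}\end{pmatrix}+\mathbf 1[\beta=\sigma^*_i]\,\mathbf D,$$
with uniform $\mathbf A_{i,\beta}$ and errors $\mathbf E_{i,\beta}$. Pseudorandomness follows by a hybrid over the rows of $\mathbf S$.

The algorithm sets $c_0=(0,2^{e-1}v)$ and $c_i=\mathbf K_{i,\sigma_i}\mathrm{bits}(c_{i-1})$, and outputs $c_\iota$. The bound follows by induction from
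$$\bar{\mathbf S}c_i=\mathbf 1[\sigma_i=\sigma_i^*]\,\bar{\mathbf S}c_{i-1}+\mathbf E_{i,\sigma_i}\mathrm{bits}(c_{i-1}).\qquad∎$$

To *decrypt* $c$, round $\bar{\mathbf S}c$ to the nearest point of $2^{e-1}\{0,1\}^a$. The distance to that point is the *noise*. Adding ciphertexts XORs their messages as long as the total noise stays below $2^{e-2}$.

### 3.3 Updatable Proofs and Invariants

We use two known results. Both rely on polynomial hardness of LWE, with the parameters of the cited works. Their guarantees hold against polynomial-size adversaries, except with negligible probability.

**Theorem 7** ([AO26], in the form used in [GK26]). *Fix an NP relation and an efficient consistency predicate on consecutive statements. One can maintain a hash value and a proof for a growing consistent sequence of true statements. An update uses only these, the last statement, and the new statement with its witness. The hash value has length $\mathrm{poly}(\lambda)$, records the length of the sequence, and has binding local openings. The proof has length $O(a)+\mathrm{poly}(\lambda)$, where $a$ bounds the lengths of statements and witnesses. Moreover:*

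1. *The reference string can be generated, indistinguishably, with a trapdoor for an index $i$. From an accepted proof for at least $i$ statements, the trapdoor extracts a statement opened at position $i$, a witness for it, and a consistent predecessor opened at position $i-1$. For $i=1$, the statement passes the predicate's test for first statements.*
2. *Under an ordinary reference string, no opening of the last position contradicts the last statement of an accepted proof.*

**Theorem 8** ([CJJ21]). *The output of a deterministic polynomial-time computation on a memory has a proof of length $\mathrm{poly}(\lambda)$, verifiable from the Merkle root of the memory in time polynomial in $\lambda$ and the output length. No adversary produces a memory together with an accepted proof of a wrong output.*

Let $\mathsf{Step}$ be a polynomial-size circuit that maps a state $z$ and a witness $\omega$ to a new state or to $\bot$. Fix $T=\mathrm{poly}(\lambda)$. A predicate $I$ is *inductive* if, for $t<T$, the conditions $I(z_0,t,z)$ and $\mathsf{Step}(z,\omega)=z'\neq\bot$ imply $I(z_0,t+1,z')$.

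**Lemma 9.** *Under polynomial hardness of LWE, one can maintain a proof of length $O(|z|+|\omega|)+\mathrm{poly}(\lambda)$ that $t$ steps lead from $z_0$ to $z$. Let $I$ be any inductive predicate of polynomial circuit size, fixed before setup. A polynomial-size adversary has negligible probability of producing an accepted claim $(z_0,t,z)$ for which $I(z_0,0,z_0)$ holds and $I(z_0,t,z)$ fails.*

*Proof.* This is the argument of [GK26] with $I$ in place of reachability. Let $\theta$ consist of a reference string for Theorem 8 and the Merkle root of the description of $\mathsf{Step}$. A statement is a tuple $(i,\theta,z_0,z,z')$. Its witness is $\omega$ together with a proof that $\mathsf{Step}(z,\omega)=z'$. Consistency requires equal fields $\theta,z_0$, consecutive times, and matching states. A first statement has $i=1$ and $z=z_0$. We run two copies of Theorem 7 on one hash value. The verifier checks both, and checks the length and the last statement against the claim. For $t=0$ it checks that $z=z_0$.

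Fix $t\ge1$, and let $E$ be the event that the adversary succeeds with this $t$. Call a statement *$i$-bad* if it has time $i$, the true $\theta$, the claimed $z_0$, and an end state violating $I(z_0,i,\cdot)$. With both indices set to $i$, let $P_i$ be the probability that $E$ occurs and the first copy extracts an $i$-bad statement. Applying item 2 to the second copy, and then switching its mode, gives $P_t\ge\Pr[E]-\mathrm{negl}(\lambda)$.

By Theorem 8, an extracted $i$-bad statement describes a real step. By inductiveness, its start state violates $I(z_0,i-1,\cdot)$. For $i=1$ this contradicts $E$, so $P_1$ is negligible. For $i>1$ the extracted predecessor is $(i-1)$-bad. Move the second index to $i-1$. By binding, that copy extracts the same predecessor. Now move the first index to $i-1$ and use binding again. This gives $P_i\le P_{i-1}+\mathrm{negl}(\lambda)$. Summing over $i$ and $t$ proves the lemma. ∎

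## 4 Oracle-Aided Machines and Harmless Oracles

We follow the model of [GK26]. A configuration includes a step counter and a call counter. A *purported execution* obeys the transition rules but may use arbitrary oracle answers. Its *errors* are the calls whose answers differ from those of $\mathcal O$. Machines are clocked, so their resource bounds hold in purported executions too.

An input is *$\varepsilon$-robustly false* if $M^{\mathcal O}$ does not accept it and every accepting purported execution errs on at least an $\varepsilon$-fraction of its calls. The same definition applies to a claim that a configuration is reached at time $t$.

A SNARG consists of three polynomial-time algorithms. Setup outputs $(\mathsf{crs},\mathsf{td})$ without oracle access. The prover $\mathcal P^{\mathcal O}$ receives $\mathsf{crs}$, the input $x$, and any non-deterministic choices, and outputs $\pi\in\{0,1\}^p$. The verifier $\mathcal V^{\mathcal O}(\mathsf{crs},\mathsf{td},x,\pi)$ makes at most $\ell$ queries. These resource bounds hold for all inputs and oracles.

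- **Completeness.** Our lower bounds need only that, for large $\lambda$, an honest proof is accepted with probability at least $0.9$, for every oracle and accepting execution fixed before setup.
- **Adaptive soundness relative to $\mathcal O$.** A polynomial-size adversary with access to $\mathcal O$, given $\mathsf{crs}$, has negligible probability of producing an $\varepsilon$-robustly false claim with an accepted proof.

In IVC, claims concern the current configuration, and the proof is updated at each step without the earlier history. An IVC scheme gives a SNARG, so our lower bounds cover both.

A *game* $\Gamma$ is an oracle-free interactive randomized circuit that decides whether its opponent wins. Let $\mathrm{val}_s(\Gamma)$ be the best winning probability of an oracle-free opponent of size at most $s$.

**Definition 10** (Harmless oracle). An oracle $\mathcal O$ is *harmless* if there is a constant $C$ such that, for every $s\ge2$ and all $\Gamma,\mathcal A$ of size at most $s$,
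$$\Pr[\mathcal A^{\mathcal O}\text{ wins }\Gamma]\le\mathrm{val}_{s^C}(\Gamma)+1/s.\tag{1}$$

A falsifiable assumption at level $T^*$ specifies games of size $\mathrm{poly}(T^*)$ and thresholds. It asserts that no opponent of size $\mathrm{poly}(T^*)$ exceeds the thresholds by more than $\mathrm{negl}(T^*)$. If the assumption is true, it stays true given a harmless oracle: apply (1) with $s$ a large enough power of $T^*$. Games may be non-uniform, so this covers iO, with one game for each pair of equivalent circuits.

## 5 Impossibility of Fully Succinct SNARGs for Robust Computations

Let $G$ be a $\gamma$-strong generator, let $m,b$ be fixed positive integer powers of $\lambda$, and put $H=mb$.

**The machines.** An input consists of $1^\lambda$, a number $L\le\lambda$, and a tuple $x\in(\{0,1\}^L)^H$ padded to $\lambda H$ bits. The input length does not depend on $L$. Write $G(w)$ for the first $HL$ output bits, split into $H$ blocks. Every query carries the prefix $1^\lambda0$, which we call its *level* and omit from the notation.

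The deterministic machine $M_{m,b}$ does the following.

1. For each $i\in[m]$, it queries the bits $(0,i,1),\dots,(0,i,b)$ and stores their parity $w_i$.
2. It streams $u=x\oplus G(w)$ and queries $(1,j,u_j)$ for every $j\in[H]$. It accepts if all these $H$ answers are $1$.

The non-deterministic machine $M'_{m,b}$ guesses $w$ and performs only the second step. Both use space $O(m)$ and queries of length $O(\lambda)$.

**Theorem 11.** *Let $G$ be $\gamma$-strong. Consider a SNARG with $C_0(p+\lambda)\le m^\gamma$ for infinitely many $\lambda$, in either of the following cases:*

1. *the machine is $M_{m,b}$, with $\varepsilon=1/4$ and $\ell\le b/10$;*
2. *the machine is $M'_{m,b}$, with $\varepsilon=1/2$ and any polynomial $\ell$.*

*There is a harmless oracle relative to which the SNARG is not adaptively sound. The cheating prover makes one oracle query and succeeds with probability at least $1/2$ for infinitely many $\lambda$.*

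### 5.1 The Calibrated Attack

We describe the attack for an abstract prover, so that it can be reused in Section 6. Throughout, $\lambda$ is sufficiently large.

Let $k\ge\max\{p,\lambda\}$ satisfy $C_0k\le m^\gamma$, and let $\bar c$ and $R_0$ be polynomially bounded. Put $h=\bar c+\lambda H+p+\lambda+1$. Let $R$ be the least power of two that is at least $\max\{R_0,16H^4h^2\}$, and set
$$N=R^2,\qquad L=\log N,\qquad d=\lceil 12k/\log R\rceil.$$
Then $R=\mathrm{poly}(\lambda)$ and $L\le\lambda$.

For each $c\in\{0,1\}^{\bar c}$, fix a randomized map $\Pi_c(x,w)\in\{0,1\}^p$. *After* fixing these maps, choose independent uniform points $g_{j,r}\in\{0,1\}^L$ for $j\in[H]$ and $r\in[R]$. We call $g_{j,1},\dots,g_{j,R}$ the $j$th *list*.

Let $\mu_j$ be the distribution of a random entry of list $j$, and let $\mu=\mu_1\times\dots\times\mu_H$. Define
$$\Lambda(u)=\sum_{J\subseteq[H],\ |J|\le d}\ \prod_{j\in J}\big(N\mu_j(u_j)-1\big).$$
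Without the restriction on $|J|$, this sum would be the density of $\mu$ with respect to $U$. For a function $f$, write
$$\mu(f)=\mathbb E_{u\gets\mu}f(u),\qquad \nu(f)=\mathbb E_{u\gets U}[\Lambda(u)f(u)].$$
The function $\Lambda$ is integer-valued. It is a sum of elementary symmetric polynomials, so it has a circuit of size $\mathrm{poly}(\lambda)$. Also,
$$|\Lambda(u)|\le(2HN)^d\le R^{3d}\le2^{37k}.\tag{2}$$

We compare two samplers of pairs $(x,\pi)$.

- **$\mathsf{Sim}_c$.** Sample $u\gets\mu$ and a uniform seed $w$. Output $x=u\oplus G(w)$ and $\pi\gets\Pi_c(x,w)$.
- **$\mathsf{Att}_c$.** Sample $x$ uniformly. Estimate the vector
$$\psi_x(\pi)=\mathbb E\big[\Lambda(x\oplus G(w))\cdot\mathbf 1[\Pi_c(x,w)=\pi]\big]$$
by averaging over $2^{90k}$ independent choices of $w$ and of the coins of $\Pi_c$. Set negative entries to zero and normalize, using any fixed distribution if all entries vanish. Sample $\pi$ from the result, with $\ell_1$ error at most $2^{-3k}$.

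If $\Pi$ has a circuit of size $\mathrm{poly}(\lambda)$, then so does $\mathsf{Sim}$, and $\mathsf{Att}$ has size $2^{O(k)}$.

**Proposition 12.** *With probability at least $1-2^{-\lambda}$ over the lists, $\mathsf{Att}_c$ and $\mathsf{Sim}_c$ are $k$-close for every $c$.*

*Proof.* We first show that truncation has little effect on any fixed bounded function. We then apply this to two families of functions supplied by Lemma 5.

**Bounding the terms of high degree.** Let $\delta_j$ be the signed measure $\mu_j-U$, and let $\delta_J$ be the product of the $\delta_j$ over $j\in J$. We claim that every fixed $f:(\{0,1\}^L)^J\to[0,1]$ satisfies
$$\|\delta_J(f)\|_h\le\big(2\sqrt{h/R}\big)^{|J|},\tag{3}$$
where the norm is over the choice of the lists.

This is clear for $J=\emptyset$. Otherwise pick $j\in J$ and put $F(v)=\delta_{J\setminus\{j\}}(f(v,\cdot))$, where $v$ is the $j$th coordinate. The function $F$ is independent of list $j$, and
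$$\delta_J(f)=\frac1R\sum_{r}\big(F(g_{j,r})-\mathbb E_vF(v)\big).$$
Apply symmetrization and Khintchine's inequality conditionally on the other lists, and then the triangle inequality for $\|\cdot\|_{h/2}$. This gives
$$\|\delta_J(f)\|_h\le\frac{2\sqrt h}{R}\Big\|\sum_rF(g_{j,r})^2\Big\|_{h/2}^{1/2}\le2\sqrt{h/R}\cdot\max_v\|F(v)\|_h.$$
Induction proves (3).

Now let $f$ be a fixed $[0,1]$-valued function of all $H$ coordinates. Let $f_J$ be its uniform average over the coordinates outside $J$. Then $\mu(f)-\nu(f)=\sum_{|J|>d}\delta_J(f_J)$. Since $2H\sqrt{h/R}\le R^{-1/4}\le1/2$, we get
$$\|\mu(f)-\nu(f)\|_h\le\sum_{i>d}R^{-i/4}\le R^{-d/4}\le2^{-3k}.$$
By Markov's inequality for the $h$th moment, except with probability $2^{-h}$,
$$|\mu(f)-\nu(f)|\le2\cdot2^{-3k}.\tag{4}$$

**Removing the seed.** Every fixed shift of $G(w)$ is $C_0k$-close to uniform. Lemma 5 therefore gives two families of randomized maps.

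- For each $c,u$, a map $a_{c,u}$ such that $\big(u\oplus G(w),\,\Pi_c(u\oplus G(w),w)\big)$ is $50k$-close to $(U,a_{c,u}(U))$.
- For each $c,x$, a map $a'_{c,x}$ such that $\big(x\oplus G(w),\,\Pi_c(x,w)\big)$ is $50k$-close to $(U,a'_{c,x}(U))$.

We choose these maps before the lists. They fool all small circuits, including circuits that contain the lists. Define
$$f_{c,x,\pi}(u)=\Pr[a_{c,u}(x)=\pi],\qquad f'_{c,x,\pi}(u)=\Pr[a'_{c,x}(u)=\pi].$$
There are at most $2^{\bar c+LH+p+1}\le2^{h-\lambda}$ such functions. So with probability at least $1-2^{-\lambda}$, all of them satisfy (4). Fix such lists, and fix $c$.

**The weights are almost probabilities.** Put $\varphi_x(\pi)=\mu(f'_{c,x,\pi})$. This is a probability vector. Consider the test
$$(u,\pi')\mapsto\Lambda(u)\cdot\mathbf 1[\pi'=\pi].$$
Its mean on $(x\oplus G(w),\Pi_c(x,w))$ is $\psi_x(\pi)$. Its mean on $(U,a'_{c,x}(U))$ is $\nu(f'_{c,x,\pi})$. Every threshold of the test is a small circuit, so by (2) the two means differ by at most $2\cdot2^{37k}\cdot2^{-50k}$. Together with (4), this gives $|\psi_x(\pi)-\varphi_x(\pi)|\le3\cdot2^{-3k}$. Summing over $\pi$,
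$$\sum_\pi|\psi_x(\pi)-\varphi_x(\pi)|\le3\cdot2^{-2k}.\tag{5}$$

By (2), each estimate made by $\mathsf{Att}_c$ has standard deviation at most $2^{-8k}$. The expected $\ell_1$ error of the estimated vector is thus at most $2^{-7k}$. Zeroing negative entries does not increase the distance to $\varphi_x$, and normalizing at most doubles it. Hence, given $x$, the distribution of the attacker's proof is within $7\cdot2^{-2k}$ of $\varphi_x$ in $\ell_1$. By (5), it is within $10\cdot2^{-2k}$ of $\psi_x$.

**Comparing with the simulator.** Let $D$ be a circuit of size $2^k$. Define
$$\Phi(u)=\mathbb E\,D\big(u\oplus G(w),\,\Pi_c(u\oplus G(w),w)\big).$$
Then $\mathbb ED(\mathsf{Sim}_c)=\mu(\Phi)$. The substitution $u=x\oplus G(w)$ gives $\mathbb E_x\sum_\pi\psi_x(\pi)D(x,\pi)=\nu(\Phi)$. Therefore
$$|\mathbb ED(\mathsf{Att}_c)-\nu(\Phi)|\le10\cdot2^{-2k}.$$

Put $\widetilde\Phi(u)=\mathbb E_x\sum_\pi D(x,\pi)f_{c,x,\pi}(u)$. By the choice of $a_{c,u}$, we have $|\Phi(u)-\widetilde\Phi(u)|\le2^{-50k}$ for every $u$. By (4) and linearity, $|\mu(\widetilde\Phi)-\nu(\widetilde\Phi)|\le2^p\cdot2\cdot2^{-3k}$. Using (2) once more,
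$$|\mathbb ED(\mathsf{Att}_c)-\mathbb ED(\mathsf{Sim}_c)|\le12\cdot2^{-2k}+(1+2^{37k})2^{-50k}\le2^{-k}.\qquad∎$$

### 5.2 Placing an Attack in the Oracle

An oracle is a fixed function, and non-uniform adversaries may depend on it. This is a known difficulty in separations [CLMP13]. We handle it by a moment argument in the style of [Imp11].

**Lemma 13.** *Let $k\ge\lambda$. Let $\mathcal O^-$ be an oracle that is zero outside a table of size $\mathrm{poly}(\lambda)$. Let $\mathcal Y$ be a set of queries recognized by a circuit of size $\mathrm{poly}(\lambda)$. Let $\mathsf{Att}(y)$ and $\mathsf{Sim}(y)$ be randomized circuits, of sizes $2^{O(k)}$ and $\mathrm{poly}(\lambda)$, whose outputs are $k$-close for every $y\in\mathcal Y$.*

*Draw $\mathcal O(y)\gets\mathsf{Att}(y)$ independently for $y\in\mathcal Y$, and let $\mathcal O=\mathcal O^-$ elsewhere. With probability $1-o(1)$, inequality (1) holds for all $s\ge\lambda$ and all $\Gamma,\mathcal A$ of size at most $s$. The constant $C$ depends only on the constants in the size bounds.*

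*Proof.* Fix $s\ge\lambda$, $\Gamma$ and $\mathcal A$, and put $v=\mathrm{val}_{s^C}(\Gamma)$. We claim that, conditioned on any values of $\mathcal O$ at up to $s^5$ points, $\mathcal A^{\mathcal O}$ wins with probability at most $v+1/(2s)$.

Consider an oracle-free opponent that stores $\mathcal O^-$ and the conditioned values, and runs $\mathcal A$. It answers each new query in $\mathcal Y$ with a fresh sample, which it remembers. Choose a constant $C_1\ge3$ such that the whole experiment has size at most $s^{C_1}$ when the samples come from $\mathsf{Sim}$.

- If $s^{C_1}\le2^k$, use $\mathsf{Sim}$. Replace the at most $s$ samples one at a time, from last to first, fixing everything before the sample being replaced. The winning probability changes by at most $s2^{-k}\le1/(2s)$.
- If $s^{C_1}>2^k$, use $\mathsf{Att}$, which now has size $s^{O(1)}$. This simulation is exact.

For a suitable $C$, the opponent has size at most $s^C$ in both cases. This proves the claim.

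Let $X(\mathcal O)$ be the winning probability of $\mathcal A^{\mathcal O}$. Then $\mathbb E[X^{s^4}]$ is the probability of winning $s^4$ independent runs with the same oracle. Earlier runs reveal at most $s^5$ values, so the claim gives $\mathbb E[X^{s^4}]\le(v+1/(2s))^{s^4}$. By Markov's inequality,
$$\Pr[X>v+1/s]\le\big(1-1/(4s)\big)^{s^4}\le \exp(-s^3/4).$$
There are $2^{O(s\log s)}$ pairs $(\Gamma,\mathcal A)$. A union bound over these and over $s\ge\lambda$ completes the proof. ∎

### 5.3 Proof of Theorem 11

We treat $M_{m,b}$. For $M'_{m,b}$, omit everything concerning queries $(0,i,t)$ and give $w$ to the prover.

**Stages.** We define the oracle at a sequence of levels $\lambda_1<\lambda_2<\cdots$, each satisfying the hypothesis on $p$. All other queries have answer $0$. We take $\lambda_{i+1}$ larger than the complete table of all earlier levels, and larger than the running times of the scheme at $\lambda_i$. Later levels then cannot affect the experiment at $\lambda_i$.

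Fix a stage $\lambda$, and call the earlier levels the *background*. Use the parameters of Section 5.1 with $k=p+\lambda$, $\bar c=|\mathsf{crs}|$ and $R_0=10\ell$.

**The prover map.** Choose a uniform matrix $Z\in\{0,1\}^{m\times b}$. Define $\Pi_c(x,w)$ as follows.

1. Choose $t_1,\dots,t_m\in[b]$ uniformly. Obtain $Z'$ from $Z$ by resetting entry $(i,t_i)$ so that row $i$ has parity $w_i$.
2. Put $u=x\oplus G(w)$. Let $\mathcal O'$ consist of the background, the answers $Z'_{i,t}$ at $(0,i,t)$, and the answer $1$ at each $(1,j,u_j)$. It is zero elsewhere.
3. Output $\mathcal P^{\mathcal O'}(c,x)$.

This map does not depend on the lists, and $M_{m,b}$ accepts $x$ relative to $\mathcal O'$.

**Defining the oracle.** Choose the lists. Let $\mathcal O^-$ consist of the background, the matrix $Z$, and the answer $1$ at every $(1,j,g_{j,r})$. Choose a uniform password $\mathsf{pw}\in\{0,1\}^\lambda$. Obtain $\mathcal O$ from $\mathcal O^-$ by answering each query $(2,\mathsf{pw},c)$ with an independent sample of $\mathsf{Att}_c$. The password keeps the verifier from inspecting the attack.

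**The cheating prover.** Given $\mathsf{crs}$, it outputs $(x,\pi)=\mathcal O(2,\mathsf{pw},\mathsf{crs})$. We bound its success probability over the setup and all the choices above.

**Robustness.** The input $x$ is uniform and independent of the lists. For a fixed $w$, the blocks of $x\oplus G(w)$ lie in their lists independently, each with probability at most $1/R$. The probability that some $w$ has at least $H/2$ such blocks is at most $2^m2^HR^{-H/2}=o(1)$. Otherwise every accepting purported execution has more than $H/2$ errors. The two machines make $2H$ and $H$ calls, so $x$ is $\varepsilon$-robustly false in either case.

**Acceptance.** We make three changes to the experiment.

First, give the verifier $\mathcal O^-$ in place of $\mathcal O$. Its run with $\mathcal O^-$ is independent of $\mathsf{pw}$, so this costs at most $\ell2^{-\lambda}$.

Second, replace $\mathsf{Att}_{\mathsf{crs}}$ by $\mathsf{Sim}_{\mathsf{crs}}$. With $\mathcal O^-$, $\mathsf{crs}$ and $\mathsf{td}$ fixed, the verifier is a circuit of size $\mathrm{poly}(\lambda)\le 2^k$. By Proposition 12, this costs at most $2^{-\lambda}+2^{-k}$.

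Third, give the verifier the oracle $\mathcal O'$ used inside $\Pi$. It differs from $\mathcal O^-$ only at the positions $(0,i,t_i)$ and at list entries that the simulator did not pick. Given $w$ and $t_1,\dots,t_m$, the matrix $Z'$ is uniform among the matrices with row parities $w$. Hence $(Z',w)$ is independent of the $t_i$. The unpicked list entries are uniform and independent of $u$. Thus the entire run of the verifier with $\mathcal O'$ is independent of the $t_i$ and of those entries. Each query hits one of these places with probability at most $\max\{1/b,1/R\}$, so the change costs at most $0.1$.

The final experiment is an honest proof of a true statement, and $(\mathcal O',x,w)$ is independent of setup. It accepts with probability at least $0.9$. The cheating prover therefore succeeds with probability at least $0.8-o(1)$.

**Harmlessness.** By Proposition 12 and Lemma 13, with probability $1-o(1)$ inequality (1) holds for all $s\ge\lambda$, with a constant $C$ common to all stages. Fix the choices of this stage so that it holds and the cheating prover succeeds with probability at least $1/2$.

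Now consider the final oracle and any $s$. A circuit of size $s$ cannot write a query of level greater than $s$. So (1) follows from the last stage with $\lambda_i\le s$. If there is no such stage, the circuit sees the zero oracle, and (1) is immediate. ∎

## 6 Impossibility for Non-Deterministic Computations with Signed Oracles

A signed oracle answers a query $v$ with $\mathcal O(v)$ and $\mathsf{Sign}(\mathsf{sk},(v,\mathcal O(v)))$. The signature keys are sampled after $\mathcal O$ is fixed, and setup receives the verification key. Soundness is required for every false input, against adversaries with access to the signed oracle.

**Theorem 14.** *Let $G$ be $\gamma$-strong and let $\mathsf{Sign}$ be deterministic. Consider a signed-oracle SNARG for $M'_{m,b}$ whose prover makes only the calls of the execution and whose verifier makes no calls. If $C_0(p+|\mathsf{sk}|+\lambda)\le m^\gamma$ for infinitely many $\lambda$, then it is not adaptively sound relative to some harmless oracle.*

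*Proof.* We use the stages of Section 5.3. Put $k=p+|\mathsf{sk}|+\lambda$ and $R_0=1$, and let $c$ range over pairs $(\mathsf{crs},\mathsf{sk}')$.

**The prover map.** The map $\Pi_c(x,w)$ runs the prover on $(\mathsf{crs},x,w)$. It answers each call $v$ of the execution with $1$ and $\mathsf{Sign}(\mathsf{sk}',(v,1))$. This map does not depend on the lists, so Proposition 12 applies.

**Defining the oracle.** Let $\mathcal O^-$ consist of the background and the answer $1$ at every $v_{j,r}=(1,j,g_{j,r})$. An attack query is $y=(2,\mathsf{crs},\Sigma)$, where $\Sigma$ contains a purported signature $\Sigma_{j,r}$ for each list entry.

- $\mathsf{Sim}(y)$ picks $r_1,\dots,r_H\in[R]$ and $w$ uniformly. It sets $u_j=g_{j,r_j}$ and $x=u\oplus G(w)$, and runs the prover with the signatures $\Sigma_{j,r_j}$.
- $\mathsf{Att}(y)$ searches for the first $\mathsf{sk}'$ such that $\Sigma_{j,r}=\mathsf{Sign}(\mathsf{sk}',(v_{j,r},1))$ for all $j,r$. If it finds one, it runs $\mathsf{Att}_{(\mathsf{crs},\mathsf{sk}')}$. Otherwise it runs $\mathsf{Sim}(y)$.

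The search has size $2^{O(k)}$. When it succeeds, $\mathsf{Sim}(y)$ is distributed exactly as $\mathsf{Sim}_{(\mathsf{crs},\mathsf{sk}')}$. So, for lists satisfying Proposition 12, the two samplers are $k$-close for every $y$. Define $\mathcal O$ as in Lemma 13.

**The cheating prover.** It obtains the true signatures $\Sigma$ on all $HR$ list entries and outputs $\mathcal O(2,\mathsf{crs},\Sigma)$. A consistent key exists, so $x$ is uniform, and it is false with probability $1-o(1)$ as before.

On this query, $\mathsf{Sim}$ produces an honest proof with true signatures, for an accepting execution independent of setup. That proof is accepted with probability at least $0.9$. The verifier is a small circuit, so the attack succeeds with probability at least $0.9-o(1)$. Fixing the choices and combining the stages as in Section 5.3 gives the required oracle. ∎

Unforgeability is a game, so a secure signature scheme remains secure relative to this oracle.

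## 7 IVC for Robust Deterministic Computations of Any Space

**Theorem 15.** *Let $M$ be a deterministic machine with time $T=\mathrm{poly}(\lambda)$, at most $Q$ calls, and queries and answers of length $O(\lambda)$. Let $B\in[Q]$ and $\varepsilon\in[1/Q,1]$. Assume that LWE is $\gamma$-hard, and polynomially hard as in Section 3.3, both given access to $\mathcal O$. Then $M^{\mathcal O}$ has a privately verifiable IVC scheme with adaptive completeness, and with adaptive soundness for $\varepsilon$-robust claims, such that:*

- *proofs have length $(B^{1/\gamma}+Q/B+1/\varepsilon)\cdot\mathrm{poly}(\lambda)$, where the degree of the polynomial depends only on $\gamma$;*
- *the verifier makes $O(\lambda(Q/B+1/\varepsilon))$ queries, and setup makes none;*
- *key lengths, update time and verification time are polynomial in the bound on the proof length, apart from hashing the input and the claimed configuration.*

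### 7.1 The Construction

Put $\kappa=\lceil(\lambda B)^{1/\gamma}\rceil$ and $T^*=2^{\kappa^\gamma}\ge2^{\lambda B}$. The tools of Section 3.2 are used in dimension $\kappa$. Lemma 9 is used with security parameter $\lambda$.

**Digests.** We compress configurations as in [GK26]. The *digest* of a configuration replaces the input and work tapes by Merkle roots. It keeps the control state, head positions, counters, query and answer explicit.

A step witness $\omega$ contains the accessed cells, their authentication paths, and the oracle answer if there is one. From a digest and a witness, one computes the next digest or rejects. Suppose an accepted witness takes the digest of a known configuration to anything other than the digest of its successor under that answer. Comparing with the true paths then gives a hash collision.

**Samplers.** For each scale $h\in\{0,\dots,\lceil\log Q\rceil\}$, let $B_h$ be the largest power of two not exceeding
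$$\max\big\{1,\ \min\{B,\ \varepsilon2^{h-1}\}\big\}.$$
Arrange the call numbers $1,\dots,2^h$ in rows of length $B_h$. There are at most $\max\{4Q/B,4/\varepsilon\}$ rows.

A seed $\sigma$ selects one uniform cell in each row, pairwise independently. Let $J_\sigma$ be the set of selected cells. Affine functions over a binary field give such a family with $\mathrm{poly}(B,Q/B,1/\varepsilon)$ seeds.

If $X\subseteq[2^h]$ has size $B_h$, then $|J_\sigma\cap X|$ has mean $1$ and second moment at most $2$. By the Cauchy–Schwarz inequality,
$$\Pr_\sigma[J_\sigma\cap X\ne\emptyset]\ge1/2.\tag{6}$$

**Setup.**

1. Choose the hash key.
2. For each scale, choose $\lambda$ independent seeds. For each seed, generate a *sampler key* by Lemma 6 with that seed as its hidden index. Its messages have one slot per row, large enough for a query-answer pair.
3. Generate two *record keys* with hidden indices $t_1=t_2=1$, and discard their secrets.
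4. Run the setup of Lemma 9 for the circuit $\mathsf{Step}$ below.

The reference string contains all the public keys. The private key contains the seeds and the sampler secrets.

**States and updates.** An *inner state* $y$ consists of a digest and one ciphertext per sampler. A *state* $z=(y,o_1,o_2)$ also has one ciphertext per record key. In the initial state $z_0=(y_0,0,0)$, the digest is that of the initial configuration on $x$, and all ciphertexts are zero.

At step $t$, read from the counter, $\mathsf{Step}(z,\omega)$ does the following.

1. It computes the next digest, or outputs $\bot$.
2. Suppose this step is the $j$th call, with query $u$ and answer $a$. To each sampler ciphertext of a scale $h$ with $j\le2^h$, it adds
$$\sum_{\sigma:\ j\in J_\sigma}\mathsf{Sel}(\sigma,v),$$
where $v$ has $(u,a)$ in the slot of the row of $j$ and zero elsewhere.
3. Let $y'$ be the resulting inner state. It adds $\mathsf{Sel}(t,(y,\omega,y'))$ to each of $o_1,o_2$, under the corresponding key.

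A *record* $(y^-,\omega,y^+)$ is *valid* if the first two steps take $y^-$ to $y^+$ using $\omega$. Let $\Delta$ bound the noise added to a ciphertext in one step. We choose $e=O(\log\lambda)$ so that $T\Delta<2^{e-2}$.

The maintained proof consists of $z$ and the proof of Lemma 9. The prover keeps Merkle trees of its current tapes in order to form $\omega$.

**Verification.** Given a claim $(x,t,C)$ with $t\le T$, the verifier proceeds as follows.

1. It computes $z_0$ and verifies the proof for $(z_0,t,z)$.
2. It checks that $z$ contains the digest of $C$, with step counter $t$ and call counter $q\le Q$.
3. It sets $h=\lceil\log\max\{q,1\}\rceil$ and decrypts the $\lambda$ samplers of scale $h$. For each selected call number $j\le q$, it checks the pair in the corresponding slot against $\mathcal O$.

To use the scheme as a SNARG, replace the comparison with $C$ by a check that the digest has an accepting control state.

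### 7.2 Analysis

For a purported execution $\alpha$ on $x$, let $y(\alpha)$ be the inner state obtained by applying the honest updates with the answers of $\alpha$.

**Completeness.** By Lemma 6, each slot of $y(\alpha)$ whose selected call has occurred decrypts to that call's query and answer. In an honest execution these answers are correct. The other checks pass by completeness of Lemma 9, however the input was chosen.

**Efficiency.** A digest and a step witness have length $\kappa\cdot\mathrm{poly}(\lambda)$. The sampler ciphertexts have total length $(\kappa+Q/B+1/\varepsilon)\cdot\mathrm{poly}(\lambda)$. The record ciphertexts increase this by a factor $O(e)$. Lemma 9 adds a constant factor and an additive $\mathrm{poly}(\lambda)$. The verifier makes at most one query per row of each of $\lambda$ samplers. The keys and the circuit $\mathsf{Step}$ are polynomial in these quantities.

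**Adaptive soundness.** The case $t=0$ is immediate. Fix $t\ge1$ and a scale $h$; we take a union bound over both at the end. Let $E$ be the event that

- the verifier accepts a claim with time $t$ and scale $h$, and
- no purported $t$-step execution with fewer than $B_h$ errors ends in the claimed digest.

We show that $E$ has negligible probability.

Since $M$ is deterministic, a purported execution of a given length is determined by the positions and answers of its errors. So all executions with at most $B$ errors can be listed, using $\mathcal O$, in time $2^{O(\lambda B)}\le\mathrm{poly}(T^*)$. In particular, $E$ can be decided in this time without the record secrets.

Let $\mathsf H_{i,j}$ be the experiment with $t_1=i$ and $t_2=j$. By Lemma 6, the probability of $E$ is the same in all these experiments, up to a negligible term.

**An invariant.** Given all the secrets, define $I(z_0,t',z)$, for $z=(y,o_1,o_2)$, by the following conditions.

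1. The step counter is $t'$, and every ciphertext of $z$ has noise at most $t'\Delta$. If $t'=0$, then $y=y_0$. If $t'<t_\beta$, then $o_\beta$ decrypts to zero.
2. If $t'\ge t_\beta$, then $o_\beta$ decrypts to a valid record $(y_\beta^-,\omega_\beta,y_\beta^+)$. Here $y_\beta^-=y_0$ if $t_\beta=1$, and $y_\beta^+=y$ if $t_\beta=t'$.
3. If $t'\ge t_\beta$, then the call counter $q_\beta$ of $y_\beta^+$ is at most that of $y$. Every slot whose selected call number is at most $q_\beta$ decrypts identically in $y_\beta^+$ and $y$.
4. Suppose $t'\ge t_1,t_2$. If $t_1=t_2$, the two records are equal. If $t_2=t_1+1$, then $y_1^+=y_2^-$.

This predicate has polynomial size and holds initially. It is inductive for three reasons. A step adds at most $\Delta$ noise. The decryption of $o_\beta$ changes only at step $t_\beta$, when it becomes the record of that step. Finally, the decryption of a slot changes only when the call counter reaches its selected number, and the counter never decreases.

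The keys, and hence $I$, are chosen before the setup of Lemma 9. Thus in every $\mathsf H_{i,j}$, acceptance implies $I(z_0,t,z)$ except with negligible probability.

**Telescoping.** Call an inner state *good at time $i$* if it equals $y(\alpha)$ for a purported $i$-step execution $\alpha$ with fewer than $B_h$ errors. This can be decided in time $\mathrm{poly}(T^*)$. For $i\in[t]$, define
$$F_i^-=\Pr_{\mathsf H_{i,i}}[E\text{ and }y_1^-\text{ is not good at time }i-1],$$
$$F_i^+=\Pr_{\mathsf H_{i,i}}[E\text{ and }y_1^+\text{ is not good at time }i].$$
By condition 2, $F_1^-$ is negligible and $F_t^+\ge\Pr[E]-\mathrm{negl}(\lambda)$.

For $i<t$, we also have $|F_i^+-F_{i+1}^-|\le\mathrm{negl}(\lambda)$. To see this, first pass to $\mathsf H_{i,i+1}$ while reading only the first record. By condition 4, we may then read $y_2^-$ in place of $y_1^+$. Next pass to $\mathsf H_{i+1,i+1}$ while reading only the second record. By condition 4 again, we may read $y_1^-$ in place of $y_2^-$. Each change of experiment is justified by Lemma 6, since the event being tested does not use the secret of the changed key.

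It remains to prove that $F_i^+\le F_i^-+\mathrm{negl}(\lambda)$.

**Leaving the good states.** In $\mathsf H_{i,i}$, suppose that $E$ and the invariant hold, that $y_1^-$ is good at time $i-1$, and that $y_1^+$ is not good at time $i$.

Find by search an execution $\alpha$ witnessing that $y_1^-$ is good. Extend it by one step to $\alpha'$, using the answer in $\omega_1$ if that step is a call. The record is valid, so either $y_1^+=y(\alpha')$ or we obtain a hash collision. The latter has negligible probability by $T^*$-security. In the former case, $\alpha'$ has exactly $B_h$ errors. By condition 3, it makes at most $q\le2^h$ calls.

Let $\alpha^*$ be the lexicographically first purported $i$-step execution with exactly $B_h$ errors, at most $2^h$ calls, and $y(\alpha^*)=y_1^+$. We have just shown that it exists. Let $X$ be its set of errors.

Suppose a sampler of scale $h$ selects some $j\in X$. Its slot in $y_1^+$ decrypts to a wrong query-answer pair. By condition 3, we have $j\le q$, and the same pair appears in the final state. The verifier then rejects, contrary to $E$. Hence the following event occurs:

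> $\alpha^*$ exists, and all $\lambda$ samplers of scale $h$ miss $X$.

This event can be decided in time $\mathrm{poly}(T^*)$ from the adversary's output, the public keys, the first record secret, and the seeds. It does not use the sampler secrets. By Lemma 6, we may therefore replace the sampler keys by uniform strings. After this change, $X$ is independent of the seeds. By (6), the event then has probability at most $2^{-\lambda}$.

Thus $F_i^+\le F_i^-+\mathrm{negl}(\lambda)$. Our assumptions are non-uniform, so all the negligible bounds hold uniformly in $i,t,h$. Summing over these indices shows that the total probability of the events $E$ is negligible.

**Conclusion.** Except with negligible probability, an accepted claim has a purported execution with fewer than $B_h$ errors that ends in the digest of $C$. This execution ends in $C$ itself, since otherwise the search finds a hash collision. Now $B_h\le\max\{1,\varepsilon q\}$. So either the execution has no errors and the claim is true, or it has fewer than $\varepsilon q$ errors. In both cases the claim is not $\varepsilon$-robustly false. This proves Theorem 15. ∎

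### 7.3 The Optimal Cost

**Corollary 16.** *Assume polynomial hardness of LWE as in Section 3.3. Assume also that, for every $\gamma<1$, LWE is $\gamma$-hard and a $\gamma$-strong generator exists. Consider deterministic polynomial-time machines with queries and answers of length $O(\lambda)$, and schemes for $\frac14$-robust claims that are adaptively sound relative to all harmless oracles. For every $\delta\in(0,1/2)$:*

1. *every such machine has a privately verifiable IVC scheme with $p+\ell\le Q^{1/2+\delta}\mathrm{poly}(\lambda)$;*
2. *for every integer $a\ge2$, some such machine, with $Q=2\lambda^{2a}$ and space $O(\sqrt Q)$, has no SNARG with $p+\ell\le Q^{1/2-\delta}$.*

*Proof.* The LWE assumptions hold relative to every harmless oracle. For the first part, apply Theorem 15 with $B=\lceil\sqrt Q\rceil$ and $\gamma=1/(1+2\delta)$.

For the second part, take $m=b=\lambda^a$ and $\gamma=1-\delta$. The assumed bound gives $p+\ell\le2m^{1-2\delta}$. For large $\lambda$, this implies $\ell\le b/10$ and $C_0(p+\lambda)\le m^\gamma$. Theorem 11 then gives a harmless oracle relative to which the scheme is unsound. ∎

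## References

[Ajt96] M. Ajtai. Generating hard instances of lattice problems. STOC 1996.

[AO26] E. Aldema Tshuva and R. Oshman. Model-generic incrementally verifiable computation from updatable BARGs. ITCS 2026.

[BBK+23] Z. Brakerski, M. F. Brodsky, Y. T. Kalai, A. Lombardi, and O. Paneth. SNARGs for monotone policy batch NP. CRYPTO 2023.

[BCG24] A. Barbara, A. Chiesa, and Z. Guan. Relativized succinct arguments in the ROM do not exist. ePrint 2024/728.

[BHK+16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.

[CGKS23] M. Campanelli, C. Ganesh, H. Khoshakhlagh, and J. Siim. Impossibilities in succinct arguments: black-box extraction and more. AFRICACRYPT 2023.

[CJ26] L. Chen and Z. Jin. On the impossibility of SNARGs with short CRS. ePrint 2026/1144.

[CJJ21] A. R. Choudhuri, A. Jain, and Z. Jin. SNARGs for P from LWE. FOCS 2021.

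[CJW25] L. Chen, Z. Jin, and D. Wichs. Succinct non-interactive arguments of proximity. STOC 2025; ePrint 2026/184.

[CKX26] L. Chen, Y. T. Kalai, and Z. Xi. How to avoid debate: scalable AI safety via doubly-efficient interactive proofs. arXiv:2607.03561.

[CLMP13] K.-M. Chung, H. Lin, M. Mahmoody, and R. Pass. On the power of nonuniformity in proofs of security. ITCS 2013.

[DJJ+25] P. Datta, A. Jain, Z. Jin, A. Korb, S. Mathialagan, and A. Sahai. Incrementally verifiable computation for NP from standard assumptions. CRYPTO 2025.

[FN16] D. Fiore and A. Nitulescu. On the (in)security of SNARKs in the presence of oracles. TCC 2016-B.

[GK26] S. Goldwasser and Y. T. Kalai. Incrementally verifiable oracle aided computation. arXiv:2611.14698.

[GSW13] C. Gentry, A. Sahai, and B. Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. CRYPTO 2013.

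[GW11] C. Gentry and D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. STOC 2011.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. SIAM Journal on Computing, 1999.

[Imp11] R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. CCC 2011.

[KR15] Y. T. Kalai and R. D. Rothblum. Arguments of proximity. CRYPTO 2015.

[PVW08] C. Peikert, V. Vaikuntanathan, and B. Waters. A framework for efficient and composable oblivious transfer. CRYPTO 2008.

[Wic13] D. Wichs. Barriers in cryptography with weak, correlated and leaky sources. ITCS 2013.

[WW24] B. Waters and D. J. Wu. Adaptively-sound succinct arguments for NP from indistinguishability obfuscation. STOC 2024.
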